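# Gradient Flow Finds the Turnpike – Depth-Independent Training of Early-Exit ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-exit networks are trained by descending the sum of the losses of all their exits. Their behavior has recently been explained by a turnpike property: only boundedly many exits have a large loss, however deep the network is. That explanation assumes that training ends within a depth-independent distance of the global infimum, although the objective is nonconvex and starts at a value proportional to the depth $N$. We prove that gradient flow achieves this. For normalized ResNets of any fixed width, with a sufficiently rich initialization and a logit scale above a threshold independent of $N$, the joint cross-entropy objective at time $t$ is at most $c(1+t^{-1/2})$ for all $N$ simultaneously. The exponent is sharp. As depth and logit scale grow, at arbitrary relative speeds, the whole trajectory of exit losses converges to a single profile, and there is no leaving arc. Without the intermediate losses, the same training produces no turnpike. For cumulative exits that also read the input, the upper bound holds for arbitrary smooth backbones with no condition on the scale.

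## 1 Introduction

Classifiers attached to hidden layers were introduced to help training (Lee et al., 2015). They are now used to stop inference early and to avoid overthinking (Teerapittayanon et al., 2016; Kaya et al., 2019). Püttschneider, Heilig, Fischer and Faulwasser (2026) view the joint training of these classifiers as an optimal control problem with a stage cost. In their experiments, networks of different depths have similar loss trajectories along the depth, and they attribute this to the turnpike phenomenon.

Their theorem concerns parameters whose objective is within $\delta$ of the infimum, with $\delta$ independent of the depth $N$. The infimum is bounded under their reachability assumption, so this hypothesis says that the sum of all exit losses is bounded. An untrained network has $\delta$ of order $N$. The open question is therefore whether *training* produces the turnpike. They list the gap between optimal and gradient-trained networks among their limitations.

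Existing convergence theory does not answer this question. A small loss at every exit is not enough, because the number of exits is unbounded. Moreover, a bounded sum of cross-entropies forces margins of order at least $\log N$. With a fixed output head, the hidden states must then travel arbitrarily far from their initial positions as $N$ grows. Arguments that keep the whole forward pass near its initialization cannot apply.

In this work, we analyze the training dynamics without bounding the deep states, their mutual distances, or the Jacobian of the full network. Our contributions are:

- A proof that gradient flow enters the turnpike in a time independent of the depth and stays on it forever, together with the sharp law $t^{-1/2}$ for the number of exits off the turnpike.
- A limit theorem showing that trained networks of different depths share one loss profile, and that their exits agree on all inputs.
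- A proof that the intermediate losses cause this behavior.
- A version for arbitrary smooth backbones, with a constant independent of both depth and sample size.

## 2 Preliminaries

### 2.1 Early-Exit ResNets and Their Training

The training set consists of $D$ distinct inputs $x^{(i)}\in\mathbb R^{d_{\rm in}}$ with labels $y^{(i)}\in\{1,\dots,C\}$, where $C\ge2$. Let $d=d_{\rm in}+C$, and let $P:\mathbb R^d\to\mathbb R^C$ select the last $C$ coordinates. We consider the ResNet

$$
x_0=(x,0),\qquad x_{k+1}=x_k+F_k(x_k),\qquad F_k(x)=W_k\,\sigma\big(A_k\nu(x)+b_k\big),\qquad \hat y_k=\alpha Px_k. \tag{1}
$$

Here $\nu(x)=(x,1)/\sqrt{1+|x|^2}$ normalizes the state after appending a constant coordinate. The activation $\sigma$ is smooth and not a polynomial, for example GELU, SiLU or tanh. Every block has $m\ge1$ hidden neurons. All exits share one head with *logit scale* $\alpha\geq1$.

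Exits are placed at $\mathcal K=\{0,M,2M,\dots\}\cap[0,N-1]$. Let $L_k=\mathcal L(\hat{\mathbf y}_k)$ be the average cross-entropy of output $k$ on the training set. For $0<\gamma\le1$, the joint objective is

$$
J_N=\gamma\sum_{k\in\mathcal K}L_k+L_N .
$$

All block parameters $\theta=(W_k,A_k,b_k)_{k<N}$ follow the gradient flow

$$
\dot\theta=-\alpha^{-2}\nabla J_N(\theta),\qquad W_k(0)=0,\qquad (A_k,b_k)(0)=(A_k^0,b_k^0). \tag{2}
$$

One sequence $(A_k^0,b_k^0)_{k\ge0}$ is used for all depths. The factor $\alpha^{-2}$ only fixes the unit of time, and nothing is rescaled with $N$. The flow exists for all times because $J_N$ is smooth and nonnegative.

### 2.2 Turnpikes Along a Training Trajectory

For a loss level $\varepsilon>0$, let

$$
\mathcal Q_\varepsilon(t)=\{k\in\mathcal K\cup\{N\}: L_k(t)>\varepsilon\}.
$$

Following Püttschneider et al. (2026), we say that the networks exhibit a *loss turnpike* at time $t$ if $\#\mathcal Q_\varepsilon(t)$ is bounded independently of $N$ for every $\varepsilon>0$.

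## 3 Turnpike Theory for Gradient Flow

### 3.1 Reaching the Turnpike

We need consecutive blocks to contain sufficiently varied neurons at initialization. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d+1}$. For a function on $\mathbb B$, let $\|f\|$ be the largest supremum norm of its components and their partial derivatives of order less than $D$.

We use the following property of Kergin interpolation (Kergin, 1980; Micchelli and Milman, 1980). There is a constant $c_K=c_K(d,D)$ such that, for every $f\in C^{D-1}(\mathbb B)$ and any $D$ points of $\mathbb B$, some polynomial $p$ of degree less than $D$ agrees with $f$ at these points and satisfies $\|p\|\le c_K\|f\|$. The points may be arbitrarily close or equal.

Put $\varphi_k(\omega)=\sigma(A_k^0\omega+b_k^0)$. For an integer $q$, a *group* is a set of blocks $G=\{sq,\dots,sq+q-1\}$ with $s\geq0$.

**Assumption 1 (Rich initialization).** The sequence $(A_k^0,b_k^0)$ is bounded. There are $q$ and $c_A$ such that, for every group $G$ and every polynomial $p$ of degree less than $D$, some coefficients $v=(v_k)_{k\in G}$ satisfy

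$$
|v|\le c_A\|p\|,\qquad \Big\|\sum_{k\in G}v_k^\top\varphi_k-p\Big\|\le\frac{\|p\|}{4c_K}.
$$

This can be met at every width, including $m=1$. If $q$ blocks are drawn with independent Gaussian entries and repeated periodically, the assumption holds with probability tending to one as $qm\to\infty$ (Lemma A.1). The case $q=1$ is the tied initialization of Marion et al. (2024). The blocks are not tied during training.

**Theorem 1 (Loss turnpike under gradient flow).** *Under Assumption 1, there are constants $\alpha_0$ and $c$ such that, for all $\alpha\ge\alpha_0$, all depths $N\ge1$ and all times $t>0$,*

$$
J_N(t)\le c\,(1+t^{-1/2}),\qquad \#\mathcal Q_\varepsilon(t)\le\frac{c\,(1+t^{-1/2})}{\gamma\varepsilon}.
$$

*For $0<t\le1$ and fixed $\varepsilon\in(0,\log C)$, both $J_N(t)$ and $\#\mathcal Q_\varepsilon(t)$ have exact order $\min\{N,t^{-1/2}\}$, uniformly in $N$ and $\alpha\geq\alpha_0$.*

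*Proof sketch.* Let $w=\alpha(\theta-\theta(0))$ and $J=J_N$. We show that $J|w|^2$ stays bounded while $J$ is large. Under this bound, every stretch of $O(J)$ blocks is nearly an identity map, although the whole network need not be. Exits with large margins on all samples also occur every $O(J)$ blocks.

Linear interpolation of the network's own logits between these exits gives a variation that raises all deep margins by a large amount. Kergin interpolation realizes this variation at parameter cost $O(|w|)$, wherever the hidden states lie. Hence either the gradient is large, or nearly all the loss is carried by the first $O(J)$ blocks, where the problem is nearly convex. In both cases $\dot J\le-c'J^3$, which yields a bound independent of $J(0)$. Appendix B contains the full proof. ∎

For $t\ge1$, the trained parameters are thus $2c$-suboptimal at every depth. This is the hypothesis of Püttschneider et al. (2026), and their exit argument now applies to trained networks.

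**Corollary 2 (Bounded and correct exits).** *Under Assumption 1, there are $T>0$ and $\kappa<\infty$ such that the following holds for all $N$, $\alpha\geq\alpha_0$ and $t\ge1$. If inference stops at the first exit whose largest softmax probability is at least $1-T$, then every training sample uses at most $\kappa$ blocks, and every early exit taken by a training sample is correct.*

### 3.2 One Loss Profile for All Depths

Counting bad exits does not locate them, and it does not compare two networks. To do both, we identify a common limit. For $U=(U_k)_{k\geq0}\in\ell^2(\mathbb N_0;\mathbb R^{C\times m})$, define

$$
Y_k(U;x)=\sum_{l<k}U_l\,\varphi_l\big(\nu(x,0)\big),\qquad J_\infty(U)=\gamma\sum_{k\in M\mathbb N_0}\mathcal L\big(Y_k(U)\big),
$$

where $Y_k(U)$ collects the values on the training inputs. The functional $J_\infty$ is convex, and $J_\infty(0)=\infty$. It nevertheless has a unique gradient flow $U(t)$ starting at zero, with finite objective for every $t>0$ (Appendix C). Put $L_k^\infty(t)=\mathcal L(Y_k(U(t)))$.

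**Theorem 3 (Similarity across depths).** *Let Assumption 1 hold, and let $\min\{N,\alpha\}\to\infty$. Locally uniformly in $t\in(0,\infty)$,*

$$
\sum_{k\in\mathcal K}\big|L_k(t)-L_k^\infty(t)\big|+L_N(t)\longrightarrow0,
$$

*and, for every fixed $k$,*

$$
\sup_{x\in\mathbb R^{d_{\rm in}}}\big|\hat y_k(x;t)-Y_k(U(t);x)\big|\longrightarrow0 .
$$

No relation between $N$ and $\alpha$ is required. Given a tolerance, one logit scale makes all sufficiently deep networks agree within that tolerance. The second statement includes inputs outside the training set.

**Corollary 4 (No leaving arc).** *Under Assumption 1, for every $t>0$ and $\varepsilon>0$ there are $\kappa$ and $\alpha_1$ such that, for all $N$ and all $\alpha\ge\alpha_1$,*

$$
\sum_{k\in\mathcal K\cup\{N\},\ k\ge\kappa}L_k(t)\le\varepsilon .
$$

For $\varepsilon<(\log2)/D$, every output from block $\kappa$ onward therefore classifies the entire training set correctly.

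The stage cost is responsible for this behavior. Without it, the network fits the data while every fixed exit stays at the loss of uniform guessing.

**Proposition 5 (No turnpike without stage cost).** *Let Assumption 1 hold, and train with $\gamma=0$. For every fixed $t>0$ and $k$, we have $L_N(t)\to0$ and $L_k(t)\to\log C$ as $\min\{N,\alpha\}\to\infty$.*

### 3.3 Arbitrary Backbones

The conditions on scale and initialization can be exchanged for a condition on the exits. Let $h_k(x)\in\mathbb R^d$ be the hidden states of any backbone that is smooth in its parameters, with any initialization. Use the exits

$$
\hat y_0=0,\qquad \hat y_{k+1}=\hat y_k+U_k\,\sigma\big(A_k(\nu(h_k(x)),x)+b_k\big). \tag{3}
$$

Each exit reads the input and reuses the preceding prediction. The latter feature is in the spirit of Wołczyk et al. (2021).

**Theorem 6 (Turnpike for arbitrary backbones).** *Fix pairwise disjoint compact sets $X_1,\dots,X_C$. In (3), initialize $U_k=0$ and draw all entries of $(A_k,b_k)_{k\geq0}$ independently from the standard Gaussian distribution, at any width $m\ge1$. Almost surely there is $c<\infty$ such that gradient flow $\dot\theta=-\nabla J_N$ on all parameters satisfies*

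$$
J_N(t)\le c\,(1+t^{-1/2})
$$

*for every $t>0$, every depth, every smooth backbone, and every training set with $x^{(i)}\in X_{y^{(i)}}$.*

## 4 Related Work

**Early exits and optimal control.** Turnpikes for neural ODEs and ResNets were studied by Esteve et al. (2020), Faulwasser et al. (2024) and Püttschneider and Faulwasser (2024). The closest work is Püttschneider et al. (2026), from which we take the objective, the loss turnpike, and the passage from a bounded objective to correct exits. These results concern optimal or nearly optimal parameters. Lee et al. (2015) analyze deep supervision under local strong convexity. Westenbroek et al. (2021) study the stability of receding horizon control with approximate stationary points. We know of no earlier proof that gradient training produces a turnpike uniformly in depth.

**Training dynamics of deep ResNets.** Marion et al. (2024) prove depth-uniform convergence for a final squared loss with small targets. They start from the same embedding, head and zero outer weights as we do. For the squared loss, small targets are equivalent to a large output scale, a device studied by Chizat et al. (2019). Chizat (2025) and Chaintron et al. (2026) derive large-depth limits of training over a fixed number of steps. In those limits, the computation is spread over the relative depth $k/N$. The limit in Theorem 3 is indexed by the absolute depth $k$.

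**Proof techniques.** Comparing a training trajectory with weights of large margin is standard; see Ji and Telgarsky (2020). The use of Kergin interpolation for estimates that survive collisions of points appears in the study of Gaussian fields by Gass and Stecconi (2024).

## 5 Conclusion

Gradient flow reduces the joint objective from order $N$ to order one in a time that does not depend on $N$. This turns the optimal control explanation of early exits into a statement about trained networks. It also yields the similarity across depths that motivated that explanation. Natural next steps are stochastic gradient descent and the architecture (1) at small logit scales.

## Overview of Appendix

- Appendix A: Notation and interpolation lemmas
- Appendix B: Proofs of Theorem 1 and Corollary 2
- Appendix C: Proofs of Theorem 3 and Corollary 4
- Appendix D: Proofs of Proposition 5 and Theorem 6
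- Appendix E: Scope and limitations

## A Notation and Interpolation

We use Euclidean and Frobenius norms. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on the data, $\sigma,m,\gamma,M$ and the bounds in Assumption 1. Replacing $q$ by $qM$ preserves that assumption, so we suppose that $M$ divides $q$.

We regard $J=J_N$ as a function of $w=\alpha(\theta-\theta(0))$. Then (2) reads $\dot w=-\nabla J$, $w(0)=0$. The matrices $V_k=\alpha W_k$ and their submatrices $U_k=PV_k$ are coordinates of $w$. Write $J=\sum_{k=0}^N\gamma_kL_k$, where $\gamma_k\in\{0,\gamma,1\}$. Since $\hat y_0=0$, we always have $J\ge\gamma\log2$.

Let $z_k^i$ be the hidden activations of sample $i$ in block $k$, and let $\varphi_k^i=\varphi_k(\nu(x_0^{(i)}))$ be their initial values. If $|w|\le\alpha$, the activations are bounded because $|\nu|=1$. Since also $\nu$ is 1-Lipschitz,

$$
|\mathrm DF_k(x)|\lesssim|W_k|,\qquad |\hat y_k-\hat y_l|\lesssim|k-l|^{1/2}|w|. \tag{4}
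$$

For a sample with label $y$, the margin $\operatorname{mar}(v)=v_y-\max_{c\ne y}v_c$ is concave, positively homogeneous and Lipschitz. Let $\ell$ be the cross-entropy of the sample, and let $\pi=1-e^{-\ell}$ be the probability assigned to wrong classes. Both $\ell$ and $\nabla\ell$ are Lipschitz. The softmax formula gives

$$
\log\big(1+e^{-\operatorname{mar}(\hat y)}\big)\le\ell(\hat y)\le\log\big(1+(C-1)e^{-\operatorname{mar}(\hat y)}\big), \tag{5}
$$

$$
\frac{\ell}{1+\ell}\le\pi\le\min\{1,\ell\},\qquad \pi\le|\nabla\ell|\le2\pi,\qquad -\langle\nabla\ell,v\rangle\ge\pi\operatorname{mar}(v). \tag{6}
$$

**Lemma A.1 (Gaussian initialization).** *The periodic Gaussian initialization satisfies Assumption 1 with probability tending to one as $qm\to\infty$.*

*Proof.* We use the classical density argument (Pinkus, 1999). An infinite Gaussian sequence of neuron parameters $(a,b)$ is almost surely dense. The map $(a,b)\mapsto\sigma(a^\top\omega+b)$ is smooth with values in $C^{D-1}(\mathbb B)$. The closed span of the sampled neurons therefore contains

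$$
\partial_a^\beta\sigma(a^\top\omega+b)\big|_{a=0}=\sigma^{(|\beta|)}(b)\,\omega^\beta
$$

for all $b$ and $\beta$. No derivative of $\sigma$ vanishes identically, so this span contains all polynomials. Almost surely, finitely many neurons thus approximate a basis of the polynomials of degree less than $D$ to the required accuracy. Extend the approximation linearly. Periodicity gives boundedness and the same constants in every group. ∎

**Lemma A.2 (Stable interpolation).** *There is $\delta_0>0$ with the following property. For a group $G$, let $\mathcal S(W)=\sum_{k\in G}W_k\varphi_k$. Let $\tilde{\mathcal S}$ be a linear map into $C^{D-1}(\mathbb B;\mathbb R^d)$ within operator distance $\delta_0$ of $\mathcal S$. For every $f$ in this space and any $D$ points of $\mathbb B$, there is $W$ with $|W|\lesssim\|f\|$ such that $\tilde{\mathcal S}(W)=f$ at these points.*

*Proof.* Let $p$ be the componentwise Kergin interpolant of $f$. Assumption 1 gives $W^1$ with $|W^1|\le\sqrt d\,c_A\|p\|$ and $\|\mathcal S(W^1)-p\|\le\|p\|/(4c_K)$. Set $\delta_0=1/(4\sqrt d\,c_Ac_K)$. Then $f^1=p-\tilde{\mathcal S}(W^1)$ has norm at most $\|f\|/2$ and agrees with $f-\tilde{\mathcal S}(W^1)$ at the points. Repeat with $f^1$ and sum the resulting geometric series. ∎

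The initial points $\nu(x_0^{(i)})$ are fixed and distinct. Any values $v=(v^i)_i$ at these points are therefore attained by a polynomial of norm $O(|v|)$. By Lemma A.2, the map $W\mapsto(\sum_{k\in G}W_k\varphi_k^i)_i$ has a right inverse that is bounded uniformly in $G$. Its adjoint is consequently bounded below:

$$
|\lambda|^2\lesssim\sum_{k\in G}\Big|\sum_i\lambda^i(\varphi_k^i)^\top\Big|^2\qquad\text{for all }\lambda\in(\mathbb R^d)^D. \tag{7}
$$

**Lemma A.3 (Comparison weights).** *There is $c_0\ge1$ such that, for every real $K\ge1$, some $u^K\in\ell^2$ satisfies*

$$
|u^K|^2\le c_0/K,\qquad \sum_{k\ge0}\mathcal L\big(Y_k(u^K)\big)\le c_0K .
$$

*Proof.* On group $s\geq0$, choose weights of norm $O(1)$ whose total output on each sample is its one-hot label. Multiply them by $2/(K+s)$. The squared norm of the resulting sequence is $O(1/K)$. At every index in group $s$, all margins are at least $2\log(1+s/K)-O(1)$. By (5), the loss there is $O((1+s/K)^{-2})$. Summing over $s$ gives $O(K)$. ∎

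## B Turnpike Analysis of Gradient Flow

### B.1 A Descent Bound Independent of the Initial Value

**Lemma B.1.** *Let $J$ be a smooth nonnegative function on a Euclidean space, and let $R,J_0>0$. Suppose that at every $w$ with*

$$
J\ge J_0,\qquad J|w|^2\le R^2,\qquad |\nabla J|\le(2/R)J^{3/2},
$$

*there are an orthogonal projection $\Pi$ and a vector $u$ such that*

$$
|u|\le\frac{R}{16\sqrt J},\qquad \langle\Pi\nabla J,w-u\rangle\ge\tfrac34J. \tag{8}
$$

*Then gradient flow from $w=0$ satisfies $J(t)\le\max\{J_0,2Rt^{-1/2}\}$.*

*Proof.* Consider the initial time interval on which $J\ge J_0$. Put $\Phi=J|w|^2$ and $\Gamma=|\nabla J|J^{-3/2}$. At a point where $\Phi=R^2$,

$$
\dot\Phi=-R^2\Gamma^2J^2-2J\langle\nabla J,w\rangle .
$$

If $\Gamma>2/R$, then $\dot\Phi\le J^2(-R^2\Gamma^2+2R\Gamma)<0$. If $\Gamma\le2/R$, then (8) gives

$$
\langle\nabla J,w\rangle=\langle\Pi\nabla J,w-u\rangle+\langle\Pi\nabla J,u\rangle+\langle(I-\Pi)\nabla J,w\rangle\ge J\big(\tfrac34-\tfrac18-R\Gamma\big).
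$$

In this case $\dot\Phi\le J^2(-R^2\Gamma^2+2R\Gamma-\frac54)\le-J^2/4$. Since $\Phi(0)=0$, it follows that $\Phi$ never reaches $R^2$ on the interval.

At each time in the interval, either $\Gamma>2/R$, or (8) gives $\frac34\le\frac{17}{16}R\Gamma$. Hence $\Gamma\ge1/(2R)$, and

$$
\frac{d}{dt}J^{-2}=2\Gamma^2\ge\frac1{2R^2}.
$$

Integrate, and use that $J$ is nonincreasing after the interval ends. ∎

### B.2 The Loss of the Deep Exits

The following estimate is the central step. It concerns arbitrary parameters, not only those on the training trajectory.

**Lemma B.2 (Deep losses force a large gradient).** *For every $R\ge1$ and $\eta>0$ there are $B$ and $\alpha_*$ such that, for all $\alpha\ge\alpha_*$, all $N$ and all $w$ with $J|w|^2\le R^2$,*

$$
\sum_{k\ge BJ}\gamma_kL_k\le\eta\big(J+J^{-1/2}|\nabla J|\big).
$$

*Proof.* Put $\rho=|w|$, so that $\rho\le RJ^{-1/2}\lesssim R$. Fix a margin level $\mu\ge1$, to be chosen at the end. We take $\alpha$ large in terms of $\mu$ and $R$. The implicit constants below depend on neither $\mu$ nor $R$.

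**Step 1: Anchors.** Call $a\le N$ an *anchor* if $q$ divides $a$ and every sample has margin at least $\mu$ at output $a$. By (5), each other multiple of $q$ in $[0,N]$ contributes at least $\gamma\log(1+e^{-\mu})/D$ to $J$. Since $J\gtrsim1$, there is an integer $\Lambda\le c_\mu J$ such that any $\Lambda$ consecutive indices in $[0,N]$ contain an anchor. Here $c_\mu$ is independent of $N$, $\alpha$ and $w$.

Apply this first at margin level one. Every index is then within $O(J)$ of index zero or of an anchor, and at these indices all sample losses are at most $\log C$. By (4), all sample losses at all indices are $O(R)$. Let $\bar\pi_k$ be the average of $\pi$ at output $k$. By (6),

$$
\bar\pi_k\le L_k\lesssim R\,\bar\pi_k. \tag{9}
$$

Return to level $\mu$ and set $B=c_\mu$. If $N<\Lambda$, the sum in the lemma is empty. Otherwise let $a_1<\dots<a_s$ be the anchors, so $0<a_1\le BJ$. The points $0,a_1,\dots,a_s,N$ divide the network into windows of length at most $\Lambda$. Each window starts at a multiple of $q$, and only the last can contain an incomplete group.

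**Step 2: The desired variation.** Put $Q=P^\top P$. On a window $[a,a']$, define for each sample

$$
\xi_k=Q\big(x_a+\tau_k(x_{a'}-x_a)\big),\qquad \tau_k=\frac{k-a}{a'-a}.
$$

On the last window $[a_s,N]$, use $\tau_k=0$ instead. The definitions agree at common endpoints, and $\xi_0=0$. Concavity of the margin gives

$$
\operatorname{mar}(\alpha P\xi_k)\ge\mu\,\mathbf 1_{\{k\ge a_1\}}. \tag{10}
$$

A variation $\delta W$ of the outer weights produces the first-order state variation

$$
\delta x_0=0,\qquad \delta x_{k+1}=\big(I+\mathrm DF_k(x_k)\big)\delta x_k+\delta W_kz_k .
$$

We will construct $\delta W$ such that, for every sample and every $k$,

$$
|\delta W|\lesssim\rho/\alpha,\qquad |\delta x_k-\xi_k|\lesssim\rho/\alpha. \tag{11}
$$

**Step 3: The defect is a smooth function of the normalized state.** Fix a window $[a,a']$ with $a<a'$, and put

$$
\epsilon=\sum_{a\le k<a'}|W_k|\le\sqrt\Lambda\,\rho/\alpha\le\sqrt{c_\mu}\,R/\alpha .
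$$

Both $\epsilon$ and $\rho/\alpha$ are as small as we wish. For $\omega=(\bar\omega,\omega_*)\in\mathbb B$ with $\omega_*\in\mathbb R$, and for $|h|\le\frac12$, define

$$
r(\omega,h)=\big(1+2\omega_*\langle\bar\omega,h\rangle+\omega_*^2|h|^2\big)^{1/2},\qquad \Psi(\omega,h)=\frac{(\bar\omega+\omega_*h,\ \omega_*)}{r(\omega,h)} .
$$

These functions are smooth, since $r^2\ge\frac12$, and $\Psi(\omega,0)=\omega$. If $\omega=\nu(x)$, direct calculation gives

$$
\omega_*x=\bar\omega,\qquad \nu(x+h)=\Psi(\omega,h),\qquad \mathrm D\nu(x+h)v=\frac{\omega_*}{r}(I-\Psi\Psi^\top)(v,0). \tag{12}
$$

Define functions on $\mathbb B$ recursively by

$$
h_a=0,\qquad \psi_k(\omega)=\sigma\big(A_k\Psi(\omega,h_k(\omega))+b_k\big),\qquad h_{k+1}=h_k+W_k\psi_k .
$$

As long as $\|h_k\|\le1/(2\sqrt d)$, the chain rule gives $\|\psi_k-\varphi_k\|\lesssim\|h_k\|+\rho/\alpha$, and hence $\|h_{k+1}-h_k\|\lesssim|W_k|$. By induction, throughout the window,

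$$
\|h_k\|\lesssim\epsilon,\qquad \|\psi_k-\varphi_k\|\lesssim\epsilon+\rho/\alpha. \tag{13}
$$

At the points $\omega^i=\nu(x_a^{(i)})$, these functions reproduce the forward pass: $x_k^{(i)}=x_a^{(i)}+h_k(\omega^i)$ and $z_k^i=\psi_k(\omega^i)$. Define the matrix function $Z_k$ by

$$
Z_k(\omega)v=r^{-1}\,W_k\operatorname{diag}\big(\sigma'(A_k\Psi+b_k)\big)A_k(I-\Psi\Psi^\top)(v,0),
$$

with $r$ and $\Psi$ evaluated at $(\omega,h_k(\omega))$. Then $\|Z_k\|\lesssim|W_k|$. By (12), $\mathrm DF_k(x_k^{(i)})=\omega_*^iZ_k(\omega^i)$.

The factor $\omega_*$ cancels the possibly large size of $\xi_k$. Indeed, by the first identity in (12), the defect $\xi_{k+1}-(I+\mathrm DF_k(x_k))\xi_k$ of sample $i$ equals $f_k(\omega^i)$, where

$$
f_k=(\tau_{k+1}-\tau_k)Qh_{a'}-Z_kQ(\bar\omega+\tau_k\omega_*h_{a'}).
$$

Thus $\|f_k\|\lesssim\epsilon/(a'-a)+|W_k|$. The Cauchy–Schwarz inequality gives

$$
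\sum_{a\le k<a'}\|f_k\|^2\lesssim\sum_{a\le k<a'}|W_k|^2. \tag{14}
$$

**Step 4: Exact cancellation in each group.** The error $e_k=\delta x_k-\xi_k$ of sample $i$ satisfies

$$
e_{k+1}=(I+\omega_*Z_k)e_k+\delta W_k\psi_k-f_k,
$$

with all functions evaluated at $\omega^i$. Suppose the errors vanish at the start of a complete group $G=\{n,\dots,n+q-1\}$ in the window. Then

$$
e_{n+q}=\sum_{k\in G}E_k(\delta W_k\psi_k-f_k),\qquad E_k=(I+\omega_*Z_{n+q-1})\cdots(I+\omega_*Z_{k+1}).
$$

We have $\|E_k-I\|\lesssim\epsilon$. Together with (13), this shows that $\delta W\mapsto\sum_{k\in G}E_k\delta W_k\psi_k$ satisfies the hypothesis of Lemma A.2 for large $\alpha$. We can therefore make $e_{n+q}=0$ for all samples, using weights of norm $O(\sum_{k\in G}\|f_k\|)$.

Start from $e_0=0$ and do this in every complete group. Set $\delta W=0$ in a final incomplete group. Summing (14) over the windows proves the first bound in (11). The second follows because errors accumulate over at most $q$ blocks.

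**Step 5: Testing the gradient.** Let $\delta w=\alpha\,\delta W$, so that $|\delta w|\lesssim\rho$. By (10) and (11), the logit variation $\alpha P\delta x_k$ has margin at least $\mu\mathbf 1_{\{k\ge a_1\}}-O(\rho)$. Hence (6) gives

$$
-\langle\nabla J,\delta w\rangle\ge\mu\sum_{k\ge a_1}\gamma_k\bar\pi_k-O(\rho J).
$$

The left side is $O(\rho|\nabla J|)$. Using (9), we conclude that

$$
\sum_{k\ge BJ}\gamma_kL_k\lesssim\frac{R\rho}{\mu}\big(|\nabla J|+J\big)\lesssim\frac{R^2}{\mu}\big(J^{-1/2}|\nabla J|+J\big).
$$

Choose $\mu$ large in terms of $R$ and $\eta$, and then choose $\alpha_*$. ∎

### B.3 Reduction to a Convex Problem

For $j\le N+1$, let $H_j(U)=\sum_{k<j}\gamma_k\mathcal L(Y_k(U))$. This convex function depends only on $U_0,\dots,U_{j-2}$. Let $\Pi_j$ be the orthogonal projection onto these coordinates.

**Lemma B.3.** *For every $R\ge1$, $\eta>0$ and $B>0$ there are $B'$ and $\alpha_*$ with the following property. For all $\alpha\ge\alpha_*$, all $N$ and all $w$ with $J|w|^2\le R^2$, some integer $j$ with*

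$$
\min\{BJ,N+1\}\le j\le\min\{B'J,N+1\}
$$

*satisfies*

$$
|J-H_j(U)|\le\eta\big(J+J^{-1/2}|\nabla J|\big), \tag{15}
$$

$$
|\Pi_j\nabla J-\nabla H_j(U)|\le\eta\big(J^{3/2}+|\nabla J|\big). \tag{16}
$$

*Proof.* Enlarge $B$ so that $B\gamma\log2\ge q$ and Lemma B.2 holds with $\eta/2$. We choose $B'>B$ below. Here $o(1)$ refers to $\alpha\to\infty$ with $R$ and $B'$ fixed, uniformly in $N$ and $w$. The implicit constants do not depend on $B'$.

For $k\le\min\{B'J,N\}$, we have $\sum_{l<k}|V_l|\le\sqrt{B'}R$. On this range, (4) gives

$$
x_k=x_0+o(1),\qquad z_k^i=\varphi_k^i+o(1),\qquad \hat{\mathbf y}_k=Y_k(U)+o(1). \tag{17}
$$

All products of consecutive Jacobians $I+\mathrm DF_l$ in this range, and their inverses, are $I+o(1)$.

Let $g_k=\nabla\mathcal L(\hat{\mathbf y}_k)$. By (6), $|g_k|^2\lesssim\min\{1,L_k\}$. With $\lambda_{N+1}=0$ and $F_N=0$, backpropagation reads

$$
\lambda_k^i=\gamma_kP^\top g_k^i+\big(I+\mathrm DF_k(x_k^{(i)})\big)^\top\lambda_{k+1}^i,\qquad \nabla_{V_k}J=\sum_i\lambda_{k+1}^i(z_k^i)^\top. \tag{18}
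$$

We cut the network at an index where the adjoint is small. If $N+1\le B'J$, take $j=N+1$, so that $\lambda_j=0$. Otherwise consider the groups $G=\{n,\dots,n+q-1\}$ with $BJ\le n\le B'J-q$. For $k\in G$, (18) gives

$$
\lambda_{k+1}=\lambda_n+o(1)|\lambda_n|+O\Big(\sum_{l\in G}\gamma_l|g_l|\Big).
$$

Apply (7) and (17), and absorb the $o(1)$ terms. This yields

$$
|\lambda_n|^2\lesssim\sum_{k\in G}\big(|\nabla_{V_k}J|^2+\gamma_kL_k\big).
$$

Summing over these groups gives $\sum_n|\lambda_n|^2\lesssim|\nabla J|^2+J^3$, since $J\gtrsim1$. On the other hand, $\sum_n1/n\ge q^{-1}\log(B'/4B)$. Thus, for $B'>4B$, one of the starting indices $j=n$ satisfies

$$
j|\lambda_j|^2\lesssim\frac{|\nabla J|^2+J^3}{\log(B'/4B)}. \tag{19}
$$

The same bound holds trivially in the case $j=N+1$.

Solve (18) backward from $j$. For $k\le j-2$, we obtain

$$
P\lambda_{k+1}=\sum_{k<l<j}\gamma_l\nabla\mathcal L\big(Y_l(U)\big)+O(|\lambda_j|)+o(1)\,j .
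$$

It follows that $|\nabla_{U_k}J-\nabla_{U_k}H_j|\lesssim|\lambda_j|+o(1)j$. Summing squares gives

$$
|\Pi_j\nabla J-\nabla H_j|\lesssim\sqrt j\,|\lambda_j|+o(1)\,j^{3/2}.
$$

By (19), choosing first $B'$ and then $\alpha_*$ large proves (16). Finally, (17) gives $J-H_j(U)=\sum_{k\ge j}\gamma_kL_k+o(1)j$. Lemma B.2 now proves (15). ∎

### B.4 Loss Turnpike and Early Exits

*Proof of Theorem 1.* Set $J_0=8c_0$ and $R=48c_0$. Apply Lemma B.3 with $B=1$ and $\eta=1/(48R)$. We verify the hypothesis of Lemma B.1.

At a point considered there, $|\nabla J|\le J^{3/2}$. Let $j$ be given by Lemma B.3, and take $u=\Pi_ju^K$ with $K=J/(8c_0)\ge1$. Lemma A.3 gives

$$
H_j(u)\le J/8,\qquad |u|\le\sqrt8\,c_0J^{-1/2}\le R/(16\sqrt J).
$$

In particular, $|w-u|\le2RJ^{-1/2}$. Convexity, (15) and (16) yield

$$
\langle\Pi_j\nabla J,w-u\rangle\ge H_j(U)-H_j(u)-4\eta RJ\ge\big(1-2\eta-\tfrac18-4\eta R\big)J\ge\tfrac34J .
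$$

Lemma B.1 proves the upper bound on $J_N$. The bound on $\#\mathcal Q_\varepsilon$ follows from $\gamma\varepsilon\,\#\mathcal Q_\varepsilon\le J_N$.

For sharpness, the identity $\dot J=-|\dot w|^2$ gives $\int_s^{2s}|\dot w|\le\sqrt{sJ(s)}$. Summing over $s=t/2,t/4,\dots$ gives

$$
|w(t)|\lesssim t^{1/4}+t^{1/2}. \tag{20}
$$

Enlarge $\alpha_0$ so that $|w(t)|\le\alpha_0$ for $t\le1$. For these times, (4) gives $|\hat y_k|\lesssim\sqrt k\,t^{1/4}$. If $\varepsilon<\log C$, every exit with $k\le c_\varepsilon t^{-1/2}$ therefore has loss greater than $\varepsilon$, for a suitable $c_\varepsilon>0$. There are at least $\min\{N,c_\varepsilon t^{-1/2}\}/M$ such exits. This proves both lower bounds. The matching upper bounds follow by also using $J_N(t)\le J_N(0)\lesssim N$. ∎

*Proof of Corollary 2.* We follow Püttschneider et al. (2026). For $t\ge1$, the losses of any one sample, summed over $\mathcal K\cup\{N\}$, are at most $E=2cD/\gamma$. Its label therefore has probability at least $e^{-E}$ at every exit. With $T=e^{-E}/2$, any class of probability at least $1-T$ must be the label. Each exit that the sample passes has loss greater than $T$, so it passes at most $E/T$ exits. We may take $\kappa=ME/T$. ∎

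## C The Infinite-Depth Limit

We use the following standard result (Brezis, 1973, Chapter III; Ambrosio et al., 2008, Theorem 4.0.4). Let $\mathcal E$ be a nonnegative, convex, lower semicontinuous functional on a Hilbert space, with zero in the closure of its domain. There is exactly one continuous curve $U$ on $[0,\infty)$ that starts at zero, is locally absolutely continuous on $(0,\infty)$, and satisfies

$$
\frac12\frac{d}{dt}|U-v|^2\le\mathcal E(v)-\mathcal E(U)\quad\text{almost everywhere, for every }v\in\operatorname{dom}\mathcal E. \tag{21}
$$

This curve is the gradient flow of $\mathcal E$, and $\mathcal E(U(t))$ is finite and continuous for $t>0$.

The result applies to $J_\infty$. This functional is the supremum of its continuous convex partial sums. By Lemma A.3, its domain contains the points $u^K$, which tend to zero.

*Proof of Theorem 3.* Take any sequence with $\min\{N_n,\alpha_n\}\to\infty$. Denote the trajectories by $w^n$, their objectives by $J^n$, and their $U$-coordinates, extended by zero, by $U^n$.

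**Compactness.** On each compact interval $\mathcal I\subset(0,\infty)$, Theorem 1 and (20) bound $J^n$, $|w^n|$ and $\int_{\mathcal I}|\dot w^n|^2$ uniformly in large $n$. By the Arzelà–Ascoli theorem, weak compactness and a diagonal argument, a subsequence has a limit $\bar U$ in the following sense. Each coordinate of $U^n$ converges locally uniformly on $(0,\infty)$, and $\dot U^n\rightharpoonup\dot{\bar U}$ in $L^2(\mathcal I;\ell^2)$ for every $\mathcal I$. The bound (20) passes to the limit, so $\bar U(t)\to0$ as $t\to0$.

**Identification.** Fix $\mathcal I$, $v\in\operatorname{dom}J_\infty$, $\eta>0$ and an integer $K\geq2$. Constants may now depend on $\mathcal I$ and $v$, but not on $\eta$ or $K$. Put $\zeta_n=1+|\dot w^n|$, which is bounded in $L^2(\mathcal I)$.

Apply Lemma B.3 at each $t\in\mathcal I$, with a common $R$ and with $B=K/(\gamma\log2)$. For large $n$, the resulting index $j$ is at least $K$ and is bounded independently of $n$ and $t$. In particular, $H_j$ is a partial sum of $J_\infty$, and $\Pi_j(U^n-\bar U)\to0$ uniformly on $\mathcal I$.

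By convexity,

$$
J_\infty(v)\ge H_j(v)\ge H_j(U^n)+\langle\nabla H_j(U^n),v-U^n\rangle .
$$

By (16), $\nabla H_j(U^n)=-\Pi_j\dot U^n+O(\eta\zeta_n)$. Since $j\ge K$, it follows that

$$
J_\infty(v)\ge H_K(\bar U)+\langle\dot U^n,\bar U-v\rangle-\zeta_n\Big(O(\eta)+o(1)+|(I-\Pi_K)(\bar U-v)|\Big),
$$

where $o(1)$ refers to $n\to\infty$. This inequality no longer involves $j$.

Integrate over $[t_1,t_2]\subset\mathcal I$. Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. The last error term vanishes by the Cauchy–Schwarz inequality and dominated convergence, while $H_K\uparrow J_\infty$. We obtain

$$
\tfrac12|\bar U(t_2)-v|^2-\tfrac12|\bar U(t_1)-v|^2\le\int_{t_1}^{t_2}\big(J_\infty(v)-J_\infty(\bar U)\big)\,dt .
$$

This is (21) in integrated form. Hence $\bar U=U$, and the whole sequence converges.

**Convergence of the profile.** Likewise, (15) gives

$$
H_K(U)-O(\eta\zeta_n)-o(1)\le J^n\le J_\infty(U)+O(\eta\zeta_n)+o(1).
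$$

Taking limits in the same order shows that $J^n\to J_\infty(U)$ in $L^1(\mathcal I)$ for every $\mathcal I$. The functions $J^n$ are nonincreasing and the limit is continuous, so the convergence is locally uniform.

For fixed $k$ and any input, the first $k$ blocks move the state by $O(\sqrt k/\alpha_n)$. Their inner weights move by $O(1/\alpha_n)$. Thus $\hat y_k(x)-Y_k(U^n;x)\to0$ uniformly in $x$ and $t\in\mathcal I$. Together with the convergence of the coordinates of $U^n$, this proves the second assertion of the theorem.

In particular, each $L_k$ converges uniformly on $\mathcal I$ to $L_k^\infty$. Subtracting the first $K$ terms from the objective gives

$$
\sum_{k\ge K}\gamma_kL_k(t)\longrightarrow J_\infty(U(t))-H_K(U(t))\qquad\text{uniformly on }\mathcal I.
$$

The left side includes $L_N$. By Dini's theorem, the right side tends to zero uniformly on $\mathcal I$ as $K\to\infty$. This proves the first assertion. ∎

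*Proof of Corollary 4.* Choose $\alpha_1$ so that the first expression in Theorem 3 is at most $\varepsilon/2$ whenever $N,\alpha\ge\alpha_1$. Then choose $\kappa\ge\alpha_1$ with $\sum_{k\in M\mathbb N_0,\,k\ge\kappa}L_k^\infty(t)\le\varepsilon/2$. This proves the claim for $N\ge\kappa$. For $N<\kappa$, the sum is empty. ∎

## D Other Objectives and Backbones

*Proof of Proposition 5.* Now $J=L_N$. Fix $s\ge1$. For times up to $s/N$, the identity $\dot J=-|\dot w|^2$ gives $|w|^2\le(s/N)\log C$. Hence

$$
\sum_{k<N}|W_k|\le\sqrt{s\log C}/\alpha=o(1).
$$

During this time, $z_k^i=\varphi_k^i+o(1)$ and $\lambda_k=(I+o(1))P^\top g_N$ throughout the network. Summing (7) over the $\lfloor N/q\rfloor$ complete groups gives $|\nabla J|^2\gtrsim N|g_N|^2$ for large $N$ and $\alpha$.

Every sample loss at the final output is at most $D\log C$, so (6) gives $|g_N|\gtrsim J$. Thus $-\dot J\gtrsim NJ^2$, and $J(s/N)\lesssim1/s$. For fixed $t>0$ and $N\geq s/t$, it follows that

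$$
J(t)\lesssim1/s,\qquad |w(t)|\lesssim\sqrt{s/N}+\sqrt{t/s}.
$$

Let $\min\{N,\alpha\}\to\infty$ and then $s\to\infty$. We obtain $J(t)\to0$ and $|w(t)|\to0$. By (4), $\hat y_k\to0$ for every fixed $k$, so $L_k(t)\to\log C$. ∎

*Proof of Theorem 6.* Put $w=\theta-\theta(0)$. Constants in this proof do not depend on the depth, the training set or the backbone.

Networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous functions on any compact set (Pinkus, 1999, Theorem 3.1). For some $q$, there is therefore a reference network with $qm$ neurons that has margin at least two for label $y$ on $\mathbb B\times X_y$, for every $y$. By continuity, there is $\epsilon>0$ such that its margin remains at least one when its inner weights move by at most $2\epsilon$.

Call a group of $q$ exit blocks *good* if its initial inner weights lie within $\epsilon$ of the reference weights. Groups are good independently, with the same positive probability. By the strong law of large numbers, almost surely there is $c'$ such that good group number $s\ge0$ ends before index $c'(s+1)$ for all $s$.

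For $K\ge1$, define $u^K$ by placing $2/(K+s)$ times the reference outer weights on good group number $s$, and zero elsewhere. Then $|u^K|^2\lesssim1/K$. Suppose $|w|\le\epsilon$, and replace $U$ by the first $N$ entries of $u^K$, keeping all other parameters. Whatever the hidden states are, every margin at index $k$ becomes at least

$$
2\log\Big(1+\frac{(k/c'-1)_+}{K}\Big)-O(1).
$$

By (5), the resulting objective is $O(K)$. Choose $c_0\geq1$ so that this objective is at most $c_0K$ and $|u^K|^2\le c_0/K$.

Set $R=48c_0$ and $J_0=\max\{8c_0,R^2/\epsilon^2\}$. If $J\ge J_0$ and $J|w|^2\le R^2$, then $|w|\le\epsilon$. Take $K=J/(8c_0)$, let $u$ consist of the first $N$ entries of $u^K$, and let $\Pi$ project onto $U$. The objective for (3) is convex in $U$, so

$$
\langle\Pi\nabla J,w-u\rangle\ge J-c_0K=\tfrac78J,\qquad |u|\le R/(16\sqrt J).
$$

Lemma B.1 completes the proof. ∎

## E Scope and Limitations

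All results concern gradient flow and smooth activations. They do not bound the number of steps of a discrete method. In (1), the embedding and the shared head are fixed, and the normalization is used essentially in Lemma B.2.

The threshold $\alpha_0$ and the constant in Theorem 1 depend on the training set and the initialization, and the values produced by the proof are very large. The assertion is that they do not depend on depth. Assumption 1 does not cover an infinite sequence of independent Gaussian blocks. Theorem 6 does cover that case, but uses different exits.

The limit in Theorem 3 requires the logit scale to grow, and its features are those of the initialization. At a fixed scale, we prove similarity up to an error that vanishes with increasing scale, rather than an exact infinite-depth limit. Agreement of exits on unseen inputs is not a bound on their test error.
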